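# Learning from Ontologies and Unlabeled Data When Views Share Hidden Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology can make many categories learnable from unlabeled data if their views are independent, or weakly dependent, given the labels. One feature common to two views can break both assumptions. We study a model in which each view is an arbitrary function of its own label and of hidden factors. The factors are independent of one another and of the labels, but views may share them.

For every pattern of sharing, and every label distribution with category frequencies strictly between 0 and 1/2, we show that unlabeled data always determine the target if and only if the factors cannot simulate an independent block of the labels. For ontologies given by rules whose permitted label combinations all occur, we find a sharp threshold. If each category has $d$ exclusion constraints, and shares any one factor with at most $s$ of those neighbors, then frequencies above $2^{-d/s}$ allow learning to any accuracy, while frequencies equal to $2^{-d/s}$ need not. For discrete domains and connected exclusion graphs of large enough degree we give a polynomial-time algorithm.

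## 1. Introduction

**Overview** Balcan et al. (2013) asked when agreement with an ontology forces a collection of classifiers to be correct. In their model each of $L$ categories has its own view of an example, and the ontology lists the label combinations that can occur. They showed that unlabeled data can suffice when the views are independent or weakly dependent given the labels, and they asked how far this condition can be weakened.

Their conditions rule out views that overlap. Suppose that the classifiers for two mutually exclusive categories can both read one fair coin. If one predicts positive on heads and the other on tails, they never conflict, although neither has learned anything. In this work we determine when an ontology overcomes such shared information.

**Motivation** Overlap is common. One laboratory test is relevant to several diseases, and one writer's habits affect the evidence for several categories of text. At the same time, systems such as NELL (Carlson et al., 2010) rest on the belief that learning becomes easier as more tasks are coupled. A theory based on independent views says little about this belief, since there a single constraint per category is already enough.

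With overlapping views, the number of constraints matters. A classifier can use a shared feature to evade one constraint, but it must evade all of its constraints on the same example. We will see that each further constraint lowers, by a constant factor, the frequency at which this can be done.

**Our Results** We model view $i$ as an arbitrary function of label $i$ and of some hidden factors. A factor may carry any amount of information, and every pair of views may share one. In the basic model the factors are independent of one another and of the labels.

Our first result applies to every ontology and every pattern of sharing, provided each category has frequency in $(0,1/2)$. Call a set of categories *forgeable* if its labels are independent of the remaining labels and the views can generate their joint distribution from the factors alone. A forgeable set makes some instances impossible to learn. We show that this is the only obstacle (Theorem 2). Without one, the unlabeled distribution determines the target, and the error of any hypothesis is at most a constant times the distance between its output distribution and the label distribution. The constant depends on the label distribution and the pattern, and our bound on it is at least exponential in $L$.

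Our second result is quantitative, and the learner needs neither the label distribution nor the pattern. It concerns ontologies given by rules, such as NAND, subset and Horn rules, in which every label combination permitted by a rule occurs. Let $s$ bound the number of a category's rules within which it shares any one factor. For a NAND graph with degrees $d_i$, learning is possible whenever the category frequencies satisfy
$$p_i>2^{-d_i/s}\qquad\text{for all } i.$$
In general, a rule on $r$ categories contributes $(1-1/r)^{1/s}$ to the threshold (Theorem 4). The learner maximizes the *product* of the prediction rates subject to the ontology. Given an oracle for this optimization, polynomially many unlabeled examples suffice when rules have bounded width and the frequencies exceed the threshold by a fixed factor. At equality learning can be impossible, for every rule width and every integer $s$ (Theorem 5). With a larger threshold, the positive result also tolerates bounded dependence between factors and labels.

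For example, take 1000 mutually exclusive categories, each of frequency at least $2^{-11}$. They can be learned to any accuracy even if every hidden factor is seen by 84 views.

Finally, we consider discrete domains in which every value has probability at least $\nu$. For connected NAND graphs of average degree above $15s\ln(2/\nu)$, again with all permitted label pairs occurring, we recover the target exactly in polynomial time (Theorem 11). As a function of $s$ and $\nu$, this degree is optimal up to a constant factor.

**Related Work** The closest work is (Balcan et al., 2013), from which we take the framework, the unlabeled error rate, and the idea of maximizing a measure of tightness. Conditional independence goes back to co-training (Blum & Mitchell, 1998), and it underlies identifiability results for latent class models (Allman et al., 2009). It was relaxed to weak dependence in (Abney, 2002). Under weak dependence, (Blum & Mansour, 2017) learn linear separators efficiently from centered data with a margin. The expansion condition of (Balcan et al., 2004) allows strong dependence, but it is used with initial confident predictions and learners that are never confidently wrong.

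Work on reasoning shortcuts (Marconato et al., 2023; Takemura et al., 2026) studies relabelings of concepts that preserve logical constraints. Here the relabelings are random, and the pattern of sharing limits how they can be coordinated. Views that see subsets of latent variables appear in (von Kügelgen et al., 2021; Yao et al., 2024), where the goal is to recover shared variables from smooth invertible views. For us the shared variables are a nuisance, and no label need be visible in two views.

The distributions that can be generated from partly shared independent sources are studied as network correlations (Fritz, 2012; Rosset et al., 2018). The inequality of (Finner, 1992), our main tool, was applied to them in (Renou et al., 2019). Composing a map with itself until it stabilizes is a standard device, for instance in the theory of graph cores (Hell & Nešetřil, 1992).

## 2. The model

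**Learning model:** An example is $x=(x_1,\dots,x_L)$, drawn from a distribution $D$, where $x_i\in X_i$ is the view of category $i$. A hypothesis $h=(h_1,\dots,h_L)$ predicts $h(x)=(h_1(x_1),\dots,h_L(x_L))\in\{0,1\}^L$. The target is $c^*$. The label vector $z=c^*(x)$ has distribution $\pi$, and $p_i=\Pr[z_i=1]$ is the *frequency* of category $i$. We write $\mathrm{err}(h)=\Pr[h(x)\ne z]$.

**Ontology:** An ontology is a set $R\subseteq\{0,1\}^L$ containing the support of $\pi$. The unlabeled error rate is $\mathrm{err}_{unl}(h)=\Pr[h(x)\notin R]$.

**Hidden factors:** There is a finite collection $\xi=(\xi_e)$ of factors, taking values in arbitrary spaces. View $i$ *sees* a set $S_i$ of them, and $S=(S_1,\dots,S_L)$ is the *pattern*. Views are generated as
$$x_i=g_i(z_i,\xi_{S_i}),$$
where the unknown function $g_i$ satisfies $c_i^*(g_i(b,\cdot))=b$ for $b\in\{0,1\}$.

In the *basic model*, $\xi$ has a product distribution $\mu$ and is independent of $z$. If the sets $S_i$ are disjoint, this is independence given the labeling. An *instance* is a choice of label distribution, factors, functions $g_i$ and target.

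Random variables $y_i$ are *local* if each $y_i$ is a function of $\xi_{S_i}$, for some independent factors with pattern $S$. We also call their joint distribution local.

### 2.1. Intuition and high-level idea

A hypothesis $h$ defines random maps $F_i:\{0,1\}\to\{0,1\}$ by
$$F_i(b)=h_i(g_i(b,\xi_{S_i})).$$
These maps are local, and $h(x)=F(z)$, where $F$ acts coordinatewise. Since $F$ sends label vectors to label vectors, we can apply it repeatedly with fresh factors. If $F$ preserves $\pi$, so do its iterates. But a category whose prediction sometimes ignores its label will, after enough iterations, ignore it almost always. Thus a small undetectable error grows into a complete forgery.

To see when forgery is possible, take a $d$-regular NAND graph. Let each edge have a fair coin, seen by its two endpoints, that vetoes one of them. A category predicts positive if it is never vetoed. These predictions are legal, carry no information, and have frequency $2^{-d}$. We will show that above this frequency, the rate a hypothesis gains by a false positive is always outweighed by the rate its neighbors lose in making room for it. The comparison is exact when rates are multiplied.

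## 3. Optimization-based learning

We first characterize when the target is determined, and then derive the threshold. We write $d_{TV}$ for total variation distance. We use the following form of Finner's inequality (Finner, 1992). If $f_1,\dots,f_m$ are nonnegative functions of independent variables, and each variable is an argument of at most $s$ of them, then
$$\mathbf E\prod_j f_j^{1/s}\le\prod_j(\mathbf E f_j)^{1/s}.$$
This holds for every real $s>0$, since for $s<1$ the functions are constant.

### 3.1. Arbitrary ontologies

In this subsection we work in the basic model and assume $0<p_i<1/2$ for all $i$. This convention distinguishes a category from its complement.

A nonempty set $B$ of categories is *forgeable* if $z_B$ is independent of the remaining labels $z_{\bar B}$ and the distribution of $z_B$ is local. This depends only on $\pi$ and $S$. An instance is *identifiable* if every instance with the same pattern, the same $D$, and frequencies below $1/2$ has the same target almost everywhere.

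The local distributions on $\{0,1\}^B$ form a compact set (Rosset et al., 2018). Indeed, such a distribution is an average of its conditional distributions given $\xi_e$. By Carathéodory's theorem, each factor in turn can therefore be replaced by one with at most $2^L$ values. The set is then a finite union of continuous images of products of simplices.

**Lemma 1** *Suppose that no set is forgeable. There is a constant $K=K(\pi,S)$ such that all local random maps $F_1,\dots,F_L$, independent of $z\sim\pi$, satisfy*
$$\sum_i\Pr[F_i\ne\mathrm{id}]\le K\,d_{TV}(F(z),\pi).$$

**Proof:** Consider all distributions under which, for some nonempty $B$, the coordinates in $B$ are local and independent of the others. They form a compact set that does not contain $\pi$. Let $\Delta>0$ be its distance from $\pi$, and define
$$A=\max_i\frac1{1-2p_i},\qquad G=\ln\frac{4L}{\Delta},\qquad\Lambda=\frac{16ALG}{\Delta}.$$

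Let $\eta=d_{TV}(F(z),\pi)$, and let $k_i$ be the probability that $F_i$ is a constant map. A nonconstant map is either the identity or negation, so
$$\eta\ge\Pr[F_i(z_i)=1]-p_i\ge(1-2p_i)\Pr[F_i\text{ is negation}]-k_i.$$
Hence
$$\Pr[F_i\ne\mathrm{id}]\le2A(k_i+\eta).\tag{3.1}$$
It suffices to show that $k=\max_ik_i$ is at most $\Lambda^L\eta$. Assume $k>0$.

At most $L-1$ of the $k_i$ are smaller than $k$. So for some $j\in\{0,\dots,L-1\}$, with $\omega=k\Lambda^{-j}$, no $k_i$ lies in $[\omega/\Lambda,\omega)$. Let $B=\{i:k_i\ge\omega\}$, which is nonempty, and let $n=\lceil G/\omega\rceil\le2G/\omega$.

Let $F^{(n)}$ be the composition of $n$ independent copies of $F$. It is local, because the $n$ copies of a factor can be regarded as one factor. Applying a random map cannot increase total variation distance, so $d_{TV}(F^{(n)}(z),\pi)\le n\eta$.

A composition is constant as soon as one of its terms is constant. Hence $F_i^{(n)}$ is constant for all $i\in B$, except with probability $Le^{-G}=\Delta/4$. By (3.1), $F^{(n)}_i$ is the identity for all $i\notin B$, except with probability
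$$2ALn(\omega/\Lambda+\eta)\le\Delta/4+2ALn\eta.$$
Outside these two exceptional events, $F^{(n)}(z)$ equals the vector whose coordinates are $F_i^{(n)}(0)$ on $B$ and $z_i$ elsewhere. That vector has its $B$ coordinates local and independent of the rest. Therefore
$$\Delta\le n\eta+\Delta/2+2ALn\eta\le\Delta/2+6ALG\eta/\omega.$$
This gives $\omega\le\Lambda\eta$, and so $k\le\Lambda^L\eta$. ■

**Theorem 2** *Fix a pattern $S$ and a label distribution $\pi$ with all frequencies in $(0,1/2)$. In the basic model:*

*(a) If no set is forgeable, then every instance with this $\pi$ and $S$ is identifiable, and every hypothesis satisfies*
$$d_{TV}(h(x),\pi)\le\mathrm{err}(h)\le K(\pi,S)\,d_{TV}(h(x),\pi).$$

*(b) If $B$ is forgeable, then there are two instances with this $\pi$ and $S$, and with the same $D$, whose targets on $B$ are independent.*

**Proof:** (a) The first inequality is the coupling bound. The second is Lemma 1 applied to the maps defined by $h$.

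Suppose a second instance has the same $D$ and $S$, and has a target $c'$ with frequencies below $1/2$. Let $F$ be the maps defined by $c'$ in the first instance, and let $F'$ be those defined by $c^*$ in the second. Draw $z$, $F$ and $F'$ independently. Then $F(z)$ has the label distribution of the second instance, so $F'(F(z))$ has distribution $\pi$.

By Lemma 1, $F_i'\circ F_i$ is almost surely the identity. Thus $F_i$ and $F'_i$ are almost surely the same bijection, and since they are independent, this bijection is not random. It cannot be negation, because both frequencies are below $1/2$. Hence $c'=c^*$ almost everywhere.

(b) Let $y_B$ be local with the distribution of $z_B$, and put $y_i=z_i$ for $i\notin B$. Since $z_B$, $y_B$ and $z_{\bar B}$ are independent, $(z,y)$ and $(y,z)$ have the same distribution. In one instance let $x_i=(z_i,y_i)$, with the first coordinate as target. In the other let $x_i=(y_i,z_i)$, with the second coordinate as target. ■

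### 3.2. Rule-based ontologies

A *literal* $\ell=(i,b)$ is the statement $z_i=b$. A *rule* $\rho$ is a set of at least two literals, on distinct categories, that cannot all be true. A NAND edge is the rule $\{(i,1),(j,1)\}$, and a subset edge is $\{(i,1),(j,0)\}$.

Let $R$ be given by $M$ rules, each of width $|\rho|\le r$. Sums and products over $\ell$ range over the literals that occur in these rules, of which there are at most $2L$. Let $p_\ell$ be the probability that $\ell$ is true. We say that $h$ *asserts* $\ell=(i,b)$ when $h_i(x_i)=b$, and we let $q_\ell(h)$ be the probability of this event.

We can now relax the basic model. We keep a product measure $\mu$ as a reference, and allow any joint distribution of $(z,\xi)$ satisfying the following conditions, for some $\alpha>0$, $\lambda\in(0,1]$ and $s>0$.

(1) Every category occurs in some rule.

(2) For each rule $\rho$, each of the $2^{|\rho|}-1$ labelings $y$ of its categories that $\rho$ permits, and each event $E$ determined by the factors these categories see,
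$$\Pr[z_\rho=y,\ \xi\in E]\ge\alpha\,\mu(E).$$

(3) Given either value of $z_i$, the distribution of $\xi_{S_i}$ has density between $\lambda$ and $1/\lambda$ with respect to its distribution under $\mu$.

(4) The *overlap* is at most $s$. That is, for each literal $\ell=(i,b)$ and each factor $e\in S_i$, at most $s$ of the rules containing $\ell$ involve another category that sees $e$.

In the basic model, (3) holds with $\lambda=1$, and (2) says only that each permitted labeling has probability at least $\alpha$. If all rules have width two and each factor is seen by at most $k\ge2$ views, then (4) holds with $s=k-1$.

Define the *threshold* of a literal and the *product tightness* of a hypothesis by
$$\theta_\ell=\prod_{\rho\ni\ell}\Big(1-\frac1{|\rho|}\Big)^{1/s},\qquad\Pi(h)=\prod_\ell q_\ell(h).$$
For a category with $d$ NAND edges, $\theta_\ell=2^{-d/s}$.

In the following key lemma, one should think of $P_\ell$ as the event that the factors allow $h$ to assert $\ell$, and of $U_\ell$ as the event that they make $h$ assert $\ell$ when it is false.

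**Lemma 3** *Assume (4). For each literal $\ell=(i,b)$ let $U_\ell\subseteq P_\ell$ be events determined by $\xi_{S_i}$. Suppose that for every rule $\rho$ the event*
$$B_\rho=\Big(\bigcap_{\ell\in\rho}P_\ell\Big)\cap\Big(\bigcup_{\ell\in\rho}U_\ell\Big)$$
*has $\mu(B_\rho)\le\eta$. Then for every $\tau\in(0,1)$ there are events $U'_\ell\subseteq P'_\ell$, determined by $\xi_{S_i}$, such that $\mu(U_\ell\setminus U'_\ell)\le M\tau$, $\mu(P_\ell\setminus P'_\ell)\le M\tau$, and*
$$\prod_\ell\Big(\mu(P'_\ell)+(\theta_\ell^{-1}-1)\,\mu(U'_\ell)\Big)\le\exp\Big(\frac{rM\eta}{s\tau^r}\Big).$$

**Proof:** All expectations are under $\mu$. Fix a rule $\rho$, and let $T$ be the set of factors seen by at least two of its categories. For $\ell\in\rho$ define
$$P_{\rho,\ell}=\{\mu(P_\ell\mid\xi_T)>\tau\},\qquad U_{\rho,\ell}=\{\mu(U_\ell\mid\xi_T)>\tau\}.$$
Then $U_{\rho,\ell}\subseteq P_{\rho,\ell}$, and both $P_\ell\setminus P_{\rho,\ell}$ and $U_\ell\setminus U_{\rho,\ell}$ have measure at most $\tau$. For $\ell=(i,b)$, the new events depend only on $\xi_{T\cap S_i}$.

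Define $\tilde B_\rho$ like $B_\rho$, using the new events. Given $\xi_T$, events belonging to different literals of $\rho$ are independent. So $\mu(B_\rho\mid\xi_T)\ge\tau^r$ on $\tilde B_\rho$, and hence $\mu(\tilde B_\rho)\le\eta/\tau^r$. Now let
$$f_{\rho,\ell}=\mathbf 1_{P_{\rho,\ell}}+\frac{1}{|\rho|-1}\mathbf 1_{U_{\rho,\ell}}.$$

Outside $\tilde B_\rho$ we have $\sum_{\ell\in\rho}f_{\rho,\ell}\le|\rho|$. Indeed, if no $U_{\rho,\ell}$ holds, then each term is at most 1. Otherwise some $P_{\rho,\ell}$ fails, so one term is zero and each of the others is at most $|\rho|/(|\rho|-1)$. On $\tilde B_\rho$ the sum is at most $2|\rho|$. Taking expectations and comparing the arithmetic and geometric means,
$$\prod_{\ell\in\rho}\mathbf Ef_{\rho,\ell}\le(1+\eta/\tau^r)^{r}.\tag{3.2}$$

Next fix a literal $\ell$, and put $P'_\ell=\bigcap_{\rho\ni\ell}P_{\rho,\ell}$ and $U'_\ell=\bigcap_{\rho\ni\ell}U_{\rho,\ell}$. The two bounds of $M\tau$ follow from the union bound. The product $\prod_{\rho\ni\ell}f_{\rho,\ell}^{1/s}$ is at least 1 on $P'_\ell$ and equals $\theta_\ell^{-1}$ on $U'_\ell$. By (4), each factor is an argument of at most $s$ of these functions. Finner's inequality gives
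$$\mu(P'_\ell)+(\theta_\ell^{-1}-1)\mu(U'_\ell)\le\mathbf E\prod_{\rho\ni\ell}f_{\rho,\ell}^{1/s}\le\prod_{\rho\ni\ell}(\mathbf Ef_{\rho,\ell})^{1/s}.$$
Multiply over $\ell$, regroup the right side by rules, and apply (3.2). ■

Let $\kappa=\ln(1+\lambda)/\ln(1+1/\lambda)\in(0,1]$. In the basic model $\lambda=\kappa=1$, and the hypothesis of the next theorem is simply $p_\ell\ge(1+\gamma)\theta_\ell$.

**Theorem 4** *Assume (1)–(4), and suppose that for some $\gamma\in(0,1]$,*
$$p_\ell\ge(1+\gamma)\,\theta_\ell^{\kappa}/\lambda\qquad\text{for all }\ell.$$
*Given $\epsilon\in(0,1)$, let $\zeta=\gamma\epsilon/20$ and $\tau=\alpha\lambda\zeta/(16LM)$. Let $h$ satisfy $q_\ell(h)\ge\alpha/2$ for all $\ell$. If $\mathrm{err}_{unl}(h)\le s\tau^{r+1}$ and $\Pi(h)\ge e^{-\zeta}\Pi(c^*)$, then $\mathrm{err}(h)\le\epsilon$.*

**Proof:** For $\ell=(i,b)$, let $U_\ell=\{F_i(1-b)=b\}$ and $P_\ell=U_\ell\cup\{F_i(b)=b\}$.

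Suppose $\xi\in B_\rho$. Then some labeling $y(\xi)$ of the categories of $\rho$ makes at least one of its literals false and yet makes $h$ assert them all. Partition $B_\rho$ according to $y(\xi)$ and apply (2) to each part. This shows that $\alpha\mu(B_\rho)\le\mathrm{err}_{unl}(h)$.

We may therefore apply Lemma 3 with $\eta=s\tau^{r+1}/\alpha$. Write $t_\ell=\mu(P'_\ell)$, $a_\ell=\mu(U'_\ell)$ and $Y_\ell=t_\ell+(\theta_\ell^{-1}-1)a_\ell$. We can take $r\le L$, so
$$\prod_\ell Y_\ell\le e^{rM\tau/\alpha}\le e^\zeta.\tag{3.3}$$

We next compare $Y_\ell$ with $q_\ell$, dropping the subscript. Let $u$ be the probability that $\ell$ is false and $h$ asserts it. Let $v$ be the conditional probability that $h$ does not assert $\ell$, given that it is true. Then $q=p(1-v)+u$.

By (3), the conditional probability of $P'_\ell$ given that $\ell$ is true is at most $\min\{t/\lambda,\,1-\lambda(1-t)\}$. This piecewise linear function agrees with the concave function $t^\kappa$ at $0$, at $1$, and at its breakpoint $\lambda/(1+\lambda)$. So it is at most $t^\kappa$. Using (3) again for $U_\ell$ and for $P_\ell\setminus P'_\ell$, we obtain
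$$1-v\le t^\kappa+M\tau/\lambda,\qquad u\le(1-p)(a+M\tau)/\lambda.$$

As a function of $a\in[0,t]$, $Y^\kappa$ is concave, with endpoint values $t^\kappa$ and $t^\kappa\theta^{-\kappa}$. Since $t^\kappa\ge t$, this gives $Y^\kappa\ge t^\kappa+(\theta^{-\kappa}-1)a$. The assumption on $p$ gives $p(\theta^{-\kappa}-1)\ge(1+\gamma)(1-p)/\lambda$. Together,
$$pY^\kappa\ \ge\ p(1-v)+(1+\gamma)u-\frac{2M\tau}{\lambda}\ \ge\ (q+\gamma u)\Big(1-\frac{\zeta}{4L}\Big),$$
where the last step uses $q\ge\alpha/2$.

Multiply over the at most $2L$ literals. By (3.3) and the assumption on $\Pi(h)$,
$$\prod_\ell(q_\ell+\gamma u_\ell)\le e^{2\zeta}\prod_\ell p_\ell\le e^{3\zeta}\prod_\ell q_\ell.$$
Hence $\gamma\sum_\ell u_\ell/q_\ell\le e^{3\zeta}-1\le4\zeta$, and so $\sum_\ell u_\ell/q_\ell\le\epsilon/5$.

This bounds the false assertions. For the missed ones,
$$\prod_\ell(1-v_\ell)=\prod_\ell\frac{q_\ell}{p_\ell}\Big(1-\frac{u_\ell}{q_\ell}\Big)\ge e^{-\zeta}(1-\epsilon/5),$$
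so $\sum_\ell v_\ell\le\zeta+\epsilon/4$. By (1), every mistake of $h$ is a false or missed assertion of some literal. Therefore $\mathrm{err}(h)\le\sum_\ell(u_\ell+v_\ell)\le\epsilon$. ■

We may take $\alpha$ and $\epsilon$ arbitrarily small. So above the threshold, the target is the unique maximizer of $\Pi$ among all hypotheses of zero unlabeled error, up to null sets.

The theorem covers the weak dependence condition of (Balcan et al., 2013) when that condition is imposed on all measurable sets. Give view $i$ a private factor consisting of one positive and one negative value. One of them is $x_i$, and the other is drawn afresh from the opposite class. Weak dependence then gives (2), condition (3) holds with $\lambda=1$, and (4) holds for every $s>0$. The thresholds can thus be made as small as we like. We recover their learnability result, with a larger polynomial sample size.

### 3.3. The threshold is sharp

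Call an ontology *simple* if its literals are all of the form $(i,1)$, each category is in at least two rules, and two rules share at most one category. Every NAND graph of minimum degree two is simple. So is the ontology whose rules are the axis-parallel lines of the grid $[r]^m$, for $m\ge2$.

For an integer $s\ge1$, the *$s$-fold copy* has categories $i^1,\dots,i^s$ for each original category $i$. Each rule on $i_1,\dots,i_w$ is replaced by the $s^2$ rules on $i_1^a,i_2^b,\dots,i_w^b$, for $a,b\in[s]$. This multiplies every degree by $s$, and for $s=1$ it changes nothing.

**Theorem 5** *For the $s$-fold copy of any simple ontology, there are two instances of the basic model that satisfy (1)–(4) for some $\alpha>0$, have $p_\ell=\theta_\ell$ for all $\ell$, and have the same $D$, but whose targets are independent. On one of them, any learner using only unlabeled data has expected error at least $\max_\ell\theta_\ell(1-\theta_\ell)$, whatever the sample size.*

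**Proof:** Give each original rule a factor that vetoes one of its categories uniformly at random. This factor is seen by all copies of the rule's categories. Two original rules share at most one category, so the overlap is $s$.

Set $y_{i^a}=1$ if no rule vetoes $i$. The vector $y$ is local and legal. The frequency of $i^a$ is the product of $1-1/|\rho|$ over the original rules containing $i$, which is its threshold in the $s$-fold copy.

To check (2), fix an original rule and a nonempty subset $Z$ of its categories. Let the rule veto a member of $Z$. Every other rule that meets it does so in one category. Let that rule veto this category exactly when it lies in $Z$. This has positive probability, and it makes exactly the members of $Z$ negative within the rule.

Let $z$ be an independent copy of $y$, and form the two instances of Theorem 2(b). Their targets disagree on a category of frequency $\theta_\ell$ with probability $2\theta_\ell(1-\theta_\ell)$. The two errors of any hypothesis sum to at least this much. ■

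### 3.4. Implications

Theorem 4 asks every category to be well constrained. For identifiability, one well constrained part of the ontology is enough. We call an ontology *connected* if every nonempty proper set of categories splits some rule.

**Corollary 6** *In the basic model, suppose that all frequencies are in $(0,1/2)$ and that the ontology is connected and satisfies (2). Suppose some subset of the rules has overlap at most $s$ and satisfies $\prod_\ell p_\ell>\prod_\ell\theta_\ell$, where literals and thresholds are taken from this subset alone. Then the instance is identifiable, however the factors are shared elsewhere.*

**Proof:** A nonempty proper set $B$ splits some rule. By (2), each of the two parts of its forbidden labeling has positive probability. They never occur together, so $z_B$ and $z_{\bar B}$ are dependent.

Suppose instead that some local $y$ has distribution $\pi$. Apply Lemma 3 to the given rules, with $U_\ell=P_\ell$ the event that $\ell$ is true of $y$, and with $\eta=0$. Letting $\tau\to0$ gives $\prod_\ell p_\ell/\theta_\ell\le1$, a contradiction. So no set is forgeable, and Theorem 2 applies. ■

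For factors shared by pairs of views, we can describe all the safe frequency vectors.

**Corollary 7** *Consider a connected NAND graph on $L\ge2$ categories, the pattern with one factor for each pair of views, and frequencies $p_i\in(0,1/2)$. Some instance of the basic model with these frequencies is not identifiable if and only if there are numbers $w_{ij}\ge0$ with*
$$w_{ij}+w_{ji}\le1\ \text{ for every edge},\qquad p_i\le\prod_{j\sim i}w_{ij}\ \text{ for every } i.$$

**Proof:** Adjacent labels are dependent, so only the set of all categories can be forgeable. By Theorem 2, it suffices to decide whether some legal local vector $y$ has the given frequencies.

Given such a $y$, let $w_{ij}$ be the probability that $\Pr[y_i=1\mid\xi_{ij}]>0$, where $\xi_{ij}$ is the factor of the pair. Since $y_i$ and $y_j$ are independent given $\xi_{ij}$, the two events on an edge are almost surely disjoint. Also, $y_i=1$ almost surely implies all the events for $i$, and these are independent. This gives both inequalities.

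Conversely, decrease the $w_{ij}$ until the second inequalities are equalities. Let the factor of each edge select $i$ with probability $w_{ij}$, select $j$ with probability $w_{ji}$, and otherwise select neither. Set $y_i=1$ when all the edges of $i$ select it. ■

## 4. Sample Complexity

We now assume that $c^*\in C^L$ for a class $C$ of VC dimension $V$, and that the learner can optimize over $C^L$. The notation $\tilde O$ hides logarithmic factors, including those in the failure probability $\delta$.

For rule-based ontologies the procedure is as follows. Consider the hypotheses that violate no rule on the sample and whose empirical rates satisfy $\hat q_\ell\ge3\alpha/4$ for all $\ell$. Return one that maximizes $\prod_\ell\hat q_\ell$. This uses no knowledge of the factors or of which views see them.

**Corollary 8** *Under the assumptions of Theorem 4, with probability $1-\delta$ this procedure has error at most $\epsilon$, given no labels and*
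$$\tilde O\left(\frac{VL}{\min(1,s)}\Big(\frac{320\,LM}{\alpha\lambda\gamma\epsilon}\Big)^{r+1}\right)$$
*unlabeled examples.*

**Proof:** The sets $\{x:h(x)\notin R\}$ have VC dimension $O(VL\log(VL))$ (Balcan et al., 2013, Theorem 11). By standard VC bounds, with probability $1-\delta$ every hypothesis with no observed violation has $\mathrm{err}_{unl}(h)\le s\tau^{r+1}$, and $|\hat q_\ell(h)-q_\ell(h)|\le\tau$ for all $h$ and $\ell$.

Condition (2) gives $p_\ell\ge\alpha$, so $c^*$ is feasible. Every feasible $h$ has $q_\ell(h)\ge\alpha/2$, and hence $|\ln\hat q_\ell-\ln q_\ell|\le2\tau/\alpha\le\zeta/(8L)$. The maximizer therefore has $\Pi(h)\ge e^{-\zeta}\Pi(c^*)$, and Theorem 4 applies. ■

For arbitrary ontologies, suppose that $\pi$ is known. The learner returns a hypothesis whose empirical output distribution is closest to $\pi$.

**Corollary 9** *Under the assumptions of Theorem 2(a), with probability $1-\delta$ this learner has error at most $\epsilon$, given $\tilde O(K^2(VL+2^L)/\epsilon^2)$ unlabeled examples.*

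**Proof:** By Sauer's lemma, the sets $\{x:h(x)\in Y\}$, for $h\in C^L$ and $Y\subseteq\{0,1\}^L$, induce at most $2^{2^L}(n+1)^{VL}$ subsets of $n$ points. So with probability $1-\delta$, all output distributions are estimated within $\epsilon/(2K)$ in total variation. Since $c^*$ has output distribution $\pi$, the returned hypothesis has $d_{TV}(h(x),\pi)\le\epsilon/K$. ■

## 5. Discrete domains

We now remove the optimization oracle for finite domains $X_i$ in which every value has probability at least $\nu$. The targets are arbitrary Boolean functions, and $X_i^+$ denotes the set of positive values. The ontology is a connected NAND graph with degrees $d_i$, and we assume conditions (1)–(4).

Under weak dependence, two values on an edge that never occur together must both be positive. This is the basis of the algorithm of (Balcan et al., 2013). With shared factors it is false, because the two values may reveal conflicting information about a factor. The next lemma shows that one value can be responsible for such conflicts on only a few edges. Let
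$$b=2.5\,s\ln\frac2{\lambda\nu}.$$

**Lemma 10** *Each value $a\in X_i$ can be assigned a set of at most $b$ neighbors of $i$, which we say it blames, with the following property. Suppose $(i,j)$ is an edge, $a\in X_i$ and $a'\in X_j$ are not both positive, $a$ does not blame $j$, and $a'$ does not blame $i$. Then*
$$\Pr[x_i=a,\ x_j=a']\ge\frac{\alpha\lambda^2\nu^2}{12L^2}.$$

**Proof:** Let $E_a=\{\xi:g_i(c_i^*(a),\xi_{S_i})=a\}$. By (3), $\mu(E_a)\ge\lambda\nu$. For a neighbor $j$ let
$$G_{a,j}=\{\mu(E_a\mid\xi_{S_i\cap S_j})\ge\mu(E_a)/(2L)\},$$
and say that $a$ blames $j$ if $\mu(G_{a,j})\le2/3$.

Each set $E_a\setminus G_{a,j}$ has measure at most $\mu(E_a)/(2L)$, so $\mu(\bigcap_jG_{a,j})\ge\lambda\nu/2$. If $a$ blames $m$ neighbors, then (4) and Finner's inequality bound the same quantity by $(2/3)^{m/s}$. Hence $m\le b$.

If neither value blames the other's category, then $\mu(G_{a,j}\cap G_{a',i})\ge1/3$. The events $E_a$ and $E_{a'}$ are independent under $\mu$ given $\xi_{S_i\cap S_j}$. So $\mu(E_a\cap E_{a'})\ge\lambda^2\nu^2/(12L^2)$, and (2) completes the proof. ■

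The algorithm looks for one value in each category such that no two adjacent values have been seen together. It solves the standard linear programming relaxation of this problem. We will show that any solution identifies at least one category exactly, and that this category identifies the rest.

**Algorithm LearnShared:**

1. Draw $O\big(\frac{L^2}{\alpha\lambda^2\nu^2}\log\frac{L}{\nu\delta}\big)$ unlabeled examples. For an edge $(i,j)$, call a pair in $X_i\times X_j$ *absent* if no example contains it. For $A\subseteq X_i$, let $\Gamma_{ij}(A)$ be the set of $a'\in X_j$ such that $(a,a')$ is absent for all $a\in A$.

2. By linear programming, find distributions $\sigma_i$ on the sets $X_i$ such that, for each edge $(i,j)$, some coupling of $\sigma_i$ and $\sigma_j$ is supported on absent pairs.

3. For each category $i$, form a candidate $(A_1,\dots,A_L)$ as follows. Let
$$A_i=\Big\{a\in X_i:\ \sum_{j\sim i}\sigma_j\big(\Gamma_{ij}(\{a\})\big)>d_i/2\Big\}.$$
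Then move outward along a spanning tree rooted at $i$, setting $A_{j'}=\Gamma_{jj'}(A_j)$ for each child $j'$ of $j$.

4. Call a candidate *stable* if all its sets are nonempty and $A_j=\Gamma_{ij}(A_i)$ for every edge, in both directions. Output a stable candidate as the sets of positive values.

**Theorem 11** *Consider a connected NAND graph satisfying (1)–(4), in which every value has probability at least $\nu$ and the average degree exceeds $15\,s\ln(2/(\lambda\nu))$. With probability $1-\delta$, Algorithm* **LearnShared** *outputs the target exactly. It uses no labels, and its running time is polynomial in $L$, $1/\alpha$, $1/\lambda$, $1/\nu$ and $\log(1/\delta)$.*

**Proof:** For a negative value $a\in X_i$ and a neighbor $j$, condition (2) gives $\Pr[x_i=a,\ z_j=1]\ge\alpha\mu(E_a)\ge\alpha\lambda\nu$. By this bound, Lemma 10 and a union bound, the following hold on every edge with probability $1-\delta$.

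(a) Every pair of positive values is absent.

(b) In every other absent pair, one value blames the other's category.

(c) Every negative value is seen together with some positive value of the neighbor.

By (a), the linear program is feasible. By (a) and (c), $\Gamma_{ij}(X_i^+)=X_j^+$. Thus the target is stable, and a candidate that is correct at its root is correct everywhere.

*Some candidate is correct.* Let $\beta_{ij}$ be the $\sigma_i$-probability of the values that blame $j$, so that $\sum_{j\sim i}\beta_{ij}\le b$. By (b) and the coupling in step 2, $\sigma_j$ gives the negative values probability at most $\beta_{ij}+\beta_{ji}$.

Let $W_i=\sum_{j\sim i}(\beta_{ij}+\beta_{ji})$. The average degree exceeds $6b$, so
$$\sum_i(b+W_i)\le3bL<\sum_id_i/2.$$
Choose $i$ with $b+W_i<d_i/2$. For a positive $a\in X_i$, property (a) shows that the sum in step 3 is at least $d_i-W_i>d_i/2$. For a negative $a$, the neighbors it blames contribute at most $b$ in total, and by (b) any other neighbor $j$ contributes at most $\beta_{ji}$. Its sum is therefore at most $b+W_i<d_i/2$. Hence $A_i=X_i^+$.

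*Every stable candidate is correct.* Choose one value from each $A_i$, negative whenever possible. By stability, the chosen pair on every edge is absent. The chosen values blame at most $bL$ edges in total, and the graph has more edges than this. So on some edge $(i,j)$ neither value blames the other's category, and by (b) both are positive.

By our choice of values, $A_i\subseteq X_i^+$ and $A_j\subseteq X_j^+$. Then (a) gives $A_j=\Gamma_{ij}(A_i)\supseteq X_j^+$, so $A_j=X_j^+$. Stability and connectivity carry this to every category.

Finally, $|X_i|\le1/\nu$, so every step takes polynomial time. ■

The requirement on the degree is optimal up to a constant factor. Apply Theorem 5 to the complete NAND graph on $m+1\ge3$ categories. The resulting graph is connected and has degree $ms$, and each view has four values, of probability at least $\nu=4^{-m}$. So with $\lambda=1$, learning can be impossible at degree $\frac s2\log_2(1/\nu)$.

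Subset edges can be handled in the same way. Treat each literal as a category with its own copy of the view, so that all rules of width two become NAND edges. The theorem then applies to each component of this graph that has the required average degree.

## 6. Open Problems

Theorem 4 relies on an optimization oracle, and Theorem 11 needs a degree that grows with the logarithm of the domain size. Can the threshold be reached in polynomial time, either on discrete domains or for classes such as linear separators? It would also be useful to know for which ontologies the constant $K$ in Theorem 2 is polynomial in $L$, and to find the exact threshold when factors are correlated with labels. For $\lambda<1$ we have only a sufficient condition.
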